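# Order Determination for Spiked Models: An Elementary Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valley-cliff estimators of Zeng and Zhu recover the number of identifiable spikes when the dimension grows in proportion to the sample size. For spiked population models and spiked Fisher matrices, the known proof rests on phase transition, eigenvalue sticking and Tracy–Widom theorems. We give one self-contained proof for both models that uses none of these, and not even the Marčenko–Pastur law. It yields the same thresholds and the same rate $n^{-2/3}$, and hence the full range of ridges. The idea is to evaluate the resolvent at a random real point, chosen so that the bounds needed on it hold by definition. Comparing a leave-one-out identity at this point and at nearby points then locates the eigenvalues. The only probabilistic input is a moment bound for quadratic forms.

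*Keywords:* Barrier method, Fisher matrix, phase transition, ridge ratio, spiked population model.

## 1 Introduction

In the spiked population model of Johnstone (2001), all but finitely many eigenvalues of a $p\times p$ covariance matrix equal a noise level $\sigma^2$. Order determination asks for the number of the others. When $p/n\to c>0$, only spikes above a critical value separate from the sample spectrum (Baik et al., 2005). Passemier and Yao (2012, 2014) counted them by thresholding eigenvalue differences. Zeng and Zhu (2019) proposed the valley-cliff estimator (VACLE) and a transformed version (TVACLE), which threshold ridge ratios of these differences. Earlier ridge ratio criteria are in Xia et al. (2015) and Zhu et al. (2016).

The main result of Zeng and Zhu is the consistency of their estimators. It has two parts. Their Theorems 2.1 and 3.1 deduce consistency from two conditions on the sample eigenvalues. Their Theorems 4.1 and 4.2 verify these conditions, down to the critical value, for spiked population models and spiked Fisher matrices.

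The first part is short, and the difficulty lies in the second. There the limits of the eigenvalues are quoted from Baik and Silverstein (2006) and Wang and Yao (2017). The rate $n^{-2/3}$, which determines the admissible ridges, is quoted from Benaych-Georges et al. (2011), Bao et al. (2015) and Han et al. (2016, 2018). For general non-Gaussian data, the proofs of this rate known to us go through high-moment combinatorics (Péché, 2009) or local laws (Pillai and Yin, 2014; Ding and Yang, 2018; Chen and Lyu, 2026). These works also identify limiting distributions, which order determination does not need.

This paper proves both parts directly. First, one deterministic lemma handles both estimators. Second, one argument handles both models, and gives the phase transition together with the rate. Third, that argument uses only linear algebra, Taylor's formula and a variance computation. It needs no complex spectral parameter, induction on scales, Gaussian comparison or prior bound on the spectrum.

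The closest earlier technique is the barrier method of Batson et al. (2012), brought to random matrices by Srivastava and Vershynin (2013). Chafaï and Tikhomirov (2018) used it to prove convergence of the extreme eigenvalues, and asked whether it can reach the Tracy–Widom scale. Webb and Lynch-Davies (2026) use a barrier that involves both the trace and the Frobenius norm of the resolvent, as ours does. These authors add the observations one at a time and sum the shifts of the barrier. We instead use the barrier as the spectral parameter in the leave-one-out identity of Silverstein and Bai (1995). This step, and the way the edge is read off from it, are what we believe to be new.

The other ingredients are borrowed. The variance computation is the simplest form of fluctuation averaging (see Erdős et al., 2013). The Schur complement treatment of spikes follows Paul (2007) and Bai and Yao (2008). Spectral edges of sums of rank-one matrices with weights of both signs were studied by Fan and Johnstone (2022).

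Sections 2 and 3 state the consistency of the two estimators, and Section 4 treats the two models. Section 5 has concluding remarks. The proofs are in the supplementary materials that follow the references.

## 2 The criterion and its consistency

Throughout, "whp" means with probability tending to one. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the sample eigenvalues and put $l_i=\hat\lambda_i/\sigma^2$. Fix an integer $L$, a threshold $\tau\in(0,1)$ and positive ridges $c_n\to0$. For a nondecreasing function $f$, define

$$
\hat q(f)=\max\left\{1\le i\le L-2:\ \frac{f(l_{i+1})-f(l_{i+2})+c_n}{f(l_i)-f(l_{i+1})+c_n}\le\tau\right\},
$$

with $\max\emptyset=0$. The VACLE is the case $f(x)=x$. The conditions of Zeng and Zhu are the following.

**Model Feature 2.1.** *For a fixed $q$ with $1\le q\le L-2$, there are constants $d>e$ and a sequence $\tilde c_n\to0$ such that*

*(A1) $l_q=d+o_p(1)$;*

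*(A2) $l_i=e+O_p(\tilde c_n)$ for $q<i\le L$.*

**Theorem 2.1.** *Under Model Feature 2.1 with $\tilde c_n=o(c_n)$, the VACLE equals $q$ whp.*

Only two eigenvalue differences matter, as the next deterministic statement shows.

**Lemma 2.1.** *Let $f$ be convex and nondecreasing with $f'(l_{q+1})=1$. Then $\hat q(f)=q$ whenever*

$$
l_q-l_{q+1}\ge 2c_n/\tau\qquad\text{and}\qquad l_{q+1}-l_L\le(1-\tau)c_n. \tag{2.1}
$$

## 3 The transformed criterion

The TVACLE is $\hat q(f_n)$, where $f_n$ is differentiable, convex and nondecreasing, and for some $\kappa_n>0$,

$$
f_n'=1\ \text{ on }(e-\kappa_n,e+\kappa_n),\qquad l_{q+1}-e=o_p(\kappa_n). \tag{3.1}
$$

This class contains every transformation satisfying conditions (a)–(c) of Zeng and Zhu, including their piecewise quadratic one.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, the TVACLE equals $q$ whp.*

## 4 Applications to two models

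Let $x_1,\dots,x_n\in\mathbb R^p$ satisfy $\mathbb E x_jx_j^\top=\Sigma_1$. Put $S_1=n^{-1}\sum_{j\le n}x_jx_j^\top$, and suppose that $p/n\to c\in(0,\infty)$.

**Spiked Fisher matrices.** A second sample $x_{n+1},\dots,x_{n+T}$ satisfies $\mathbb E x_jx_j^\top=\Sigma_2\succ0$, where $p/T\to y\in(0,1)$. Put $S_2=T^{-1}\sum_{j>n}x_jx_j^\top$.

**Spiked population models.** There is no second sample. Put $S_2=\Sigma_2=I$, and read $y$ and $1/T$ as zero.

In both models the $\hat\lambda_i$ are the eigenvalues of $S_1S_2^{-1}$. The eigenvalues of $\Sigma_1\Sigma_2^{-1}$ are

$$
\lambda_1\ge\dots\ge\lambda_{q_1}>\lambda_{q_1+1}=\dots=\lambda_p=\sigma^2,
$$

where $q_1\ge1$, the spikes and $\sigma^2$ do not depend on $n$.

**Assumption 4.1.** *The $x_j$ are independent. There is a constant $C$ such that each $x=\Sigma_2^{-1/2}x_j$ satisfies, for every deterministic real matrix $B$,*

$$
\mathbb E\,\big|x^\top Bx-\mathbb E\,x^\top Bx\big|^4\le C\|B\|_F^4 .
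$$

**Remark 4.1.** For a vector $\varepsilon$ of independent standardised coordinates with bounded eighth moments, this is the classical inequality for quadratic forms (Bai and Silverstein, 2010, Lemma B.26). By expanding the form, it extends to

$$
x=Au+\Gamma\varepsilon, \tag{4.1}
$$

where $\|\Gamma\|$ and $\mathbb E\|Au\|^8$ are bounded and $u$ is independent of $\varepsilon$. This covers both the signal detection model and the model $x_j=\Sigma_1^{1/2}\varepsilon_j$. Zeng and Zhu state no distributional hypothesis. Their proof inherits those of the edge results it quotes, which assume independent entries with moments of all orders.

Define

$$
U=U(c,y)=\frac{1+\sqrt{c+y-cy}}{1-y},\qquad
\varphi(\lambda)=\frac{\lambda(\lambda-1+c)}{(1-y)\lambda-1},\qquad
e_n=U(p/n,p/T)^2 .
$$

In the population model, $U=1+\sqrt c$. The next theorem contains Theorems 4.1 and 4.2 of Zeng and Zhu, together with the edge rate used in their proofs.

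**Theorem 4.1.** *Under Assumption 4.1, in either model, $S_2$ is invertible whp and the following hold for each fixed $i$.*

*(i) If $\lambda_i>\sigma^2U$, then $l_i\to\varphi(\lambda_i/\sigma^2)>U^2$ in probability.*

*(ii) If $\lambda_i\le\sigma^2U$, then $l_i\to U^2$ in probability.*

*(iii) If $\lambda_i<\sigma^2U$, then $l_i=e_n+O_p(n^{-2/3})$.*

*Let $q=\#\{i:\lambda_i>\sigma^2U\}$ satisfy $1\le q\le L-2$. Then Model Feature 2.1 holds with $d=\varphi(\lambda_q/\sigma^2)$ and $e=U^2$, so Theorems 2.1 and 3.1 apply.*

*If no spike equals $\sigma^2U$, one may take $\tilde c_n=n^{-2/3}+|e_n-e|$. In that case both estimators equal $q$ whp for every ridge with $c_n\to0$ and $n^{2/3}c_n\to\infty$.*

**Remark 4.2.** Part (ii) is the optimality of the bound $\sigma^2U$ in the sense of Zeng and Zhu: a spike at or below it has the same sample limit as the leading noise eigenvalues. By (iii), the term $|e_n-e|$ cannot be dropped from $\tilde c_n$. It does not restrict the ridge, because (2.1) involves only differences.

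**Remark 4.3.** Model Feature 2.1 with an unspecified rate needs only four moments. Suppose that in (4.1), within each sample, the coordinates of $\varepsilon$ have a fixed law with finite fourth moment. Suppose also that $u$ has a fixed centred law with nonsingular covariance, and that $\|A\|$ and $\|\Gamma\|$ are bounded. Then (i) and (ii) still hold, by a truncation given at the end of the proofs.

**Remark 4.4.** Resolvent proofs usually fix a deterministic point near the edge, and much of their work goes into bounding the resolvent there. We reverse the order. The point $b$ is defined as the first one above the spectrum where the bounds hold, and its location is the unknown. The trace of the resolvent satisfies an approximate equation at $b$ and at $b+n^{1/3}$. Subtracting the two equations gives the critical point condition that characterises the edge.

## 5 Concluding remarks

Consistency of the valley-cliff criterion requires only the scale of the edge fluctuations, and this scale can be obtained without their distribution. We make no claim about limit laws, and the eighth moment used for (iii) is not optimal for independent entries (see Ding and Yang, 2018).

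Zeng and Zhu also discuss auto-covariance matrices, for which they assume the rate $n^{-2/3}$. Theorems 2.1 and 3.1 apply there as they do in their paper. We do not prove that rate, since our argument needs independent summands.

## Supplementary Materials

**Proof of Lemma 2.1.** Put $D_i=f(l_i)-f(l_{i+1})\ge0$. By convexity, $f$ has slope at least $1$ to the right of $l_{q+1}$ and at most $1$ to the left. Hence $D_q\ge2c_n/\tau$, and $D_i\le(1-\tau)c_n$ for $q<i<L$. The ratio at $q$ is therefore at most $\tau$, and each later ratio is at least $1/(2-\tau)>\tau$. $\Box$

**Proof of Theorems 2.1 and 3.1.** Since $l_q-l_{q+1}=d-e+o_p(1)$ and $l_{q+1}-l_L=o_p(c_n)$, (2.1) holds whp. The condition $f'(l_{q+1})=1$ holds always for the identity, and whp for $f_n$ by (3.1). $\Box$

### Notation for Theorem 4.1

Whitening and scaling reduce the problem to $\Sigma_2=I$ and $\sigma^2=1$. Write $\Omega_j=\mathbb E x_jx_j^\top$, and let $V$ be the span of the spike eigenvectors of $\Sigma_1$. Each $\Omega_j$ preserves $V$ and is the identity on $V^\perp$. Put

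$$
m=p-q_1,\qquad \bar c=m/n,\qquad \bar y=m/T,\qquad \theta=n^{-1/3}.
$$

Let $z=z_n$ be deterministic with a finite positive limit. Set $w_j=1$ for $j\le n$ and $w_j=-zn/T$ for $j>n$, and define

$$
H=\sum_j w_jx_jx_j^\top .
$$

Thus $H=n(S_1-zS_2)$ in the Fisher model and $H=nS_1$ in the population model. For $0<\alpha<1$, put

$$
h(\alpha)=\sum_j\frac{w_j}{1-w_j\alpha},\qquad
\ell(\alpha)=\frac m\alpha+h(\alpha),\qquad
k(\alpha)=\alpha^2h'(\alpha).
$$

Then $k'(\alpha)=\sum_j2w_j^2\alpha/(1-w_j\alpha)^3\ge2n\alpha$, and $k$ increases from $0$ to $\infty$. Let $a$ solve $k(a)=m$. Since $\ell'=(k-m)/\alpha^2$, the function $\ell$ decreases strictly on $(0,a]$ and increases strictly on $[a,1)$.

The function $h/n$ and its derivatives converge locally uniformly on $[0,1)$, and the limit of $\ell/n$ has the same shape as $\ell$. Hence $a$ has a limit in $(0,1)$, and $\ell''(a)/n$ has a positive limit.

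For a symmetric matrix $K$, let $\mu_i(K)$ be its $i$th largest eigenvalue and $K_\perp$ its compression to $V^\perp$. For $\zeta>\mu_1(K_\perp)$, let $G_K(\zeta)$ equal $(\zeta-K_\perp)^{-1}$ on $V^\perp$ and zero on $V$. Define the *barrier*

$$
b(K)=\min\{\zeta>\mu_1(K_\perp):\ \operatorname{tr}G_K(\zeta)\le a,\ \ \operatorname{tr}G_K(\zeta)^2\le\theta^2\}. \tag{S.1}
$$

Both traces decrease continuously from $\infty$ to $0$, so at least one constraint is an equality at $b(K)$. Given a deterministic $t\ge0$ and a deterministic unit vector $v\in V$, put

$$
R(K)=G_K(b(K)+t),\qquad \psi(K)=v+R(K)Kv,
$$

$$
B_1(K)=R(K)/\theta,\qquad B_2(K)=v\psi(K)^\top/\|\psi(K)\| .
$$

For every $K$ we have $\operatorname{tr}R(K)\le a$ and $\|B_r(K)\|_F\le1$ for $r=1,2$. Constants below do not depend on $n,j,K,t$ or $v$.

### Two lemmas

The first lemma describes the effect of adding one observation.

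**Lemma S.1.** *Fix $K$ and $j$, and put $x=x_j$, $w=w_j$ and $K'=K+wxx^\top$. Write $R,\psi$ for the values at $K$ and $R',\psi'$ for those at $K'$. Let*

$$
\alpha=\operatorname{tr}R',\qquad Y_r=x^\top B_r(K)x-\operatorname{tr}\Omega_jB_r(K).
$$

*There are a constant $\epsilon>0$ and a variable $\xi=\xi_j(K,x)\ge1$ with $\mathbb E\xi^4\le C$ such that, whenever $\xi\theta\le\epsilon$,*

$$
\|B_r(K')-B_r(K)\|_F\le C\xi\theta\qquad(r=1,2), \tag{S.2}
$$

$$
w\,x^\top R'x=\frac{w\alpha}{1-w\alpha}+\frac{w\theta Y_1}{(1-w\alpha)^2}+O(\xi^2\theta^2), \tag{S.3}
$$

$$
(v^\top x)(x^\top\psi')=\frac{v^\top\Omega_jv+\|\psi'\|Y_2}{1-w\alpha}+O(\xi^2\theta\|\psi'\|). \tag{S.4}
$$

**Proof.** Put $b=b(K)$ and $G=G_K(b)$, and define

$$
\xi=1+\sum_B\frac{|x^\top Bx-\operatorname{tr}\Omega_jB|}{\|B\|_F},\qquad
B\in\{G,\,G^2,\,G^3,\,R,\,R^2,\,vv^\top,\,\psi\psi^\top\}.
$$

Assumption 4.1 gives $\mathbb E\xi^4\le C$. Each listed $B$ is positive semidefinite, so $x^\top Bx\le C\xi\operatorname{tr}B$. For $B=G$ and $B=R$ we also have $|x^\top Bx-\operatorname{tr}B|\le\xi\theta$. Fix a constant $\eta>0$ with $a\le1-4\eta$ for all $n$, and take $\epsilon\le\eta$.

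*The barrier moves by $O(\xi)$.* Let $|s|\theta\le\eta$ and $G_s=G_K(b+s)$. Passing from $G$ to $G_s$ keeps the eigenvectors and replaces each eigenvalue $g\in[0,\theta]$ by $g/(1+sg)$. Hence

$$
x^\top G_sx\le\frac{a+\eta}{1-\eta}\le1-2\eta .
$$

As $w\le1$, it follows that $b+s>\mu_1(K'_\perp)$, and the Sherman–Morrison formula gives

$$
G_{K'}(b+s)=G_s+\omega\,G_sxx^\top G_s,\qquad \omega=\frac{w}{1-w\,x^\top G_sx}=O(1).
$$

Using $(x^\top G_s^2x)^2\le(x^\top G_sx)(x^\top G_s^3x)$, we obtain for $r=1,2$

$$
|\operatorname{tr}G_{K'}(b+s)^r-\operatorname{tr}G_s^r|\le C\,x^\top G^{r+1}x\le C_0\,\xi\operatorname{tr}G^{r+1}.
$$

On the other hand, $\operatorname{tr}G^r-\operatorname{tr}G_s^r$ has the sign of $s$ and modulus at least $\frac12|s|\operatorname{tr}G^{r+1}$.

Take $s=\pm3C_0\xi$, which is allowed once $3C_0\epsilon\le\eta$. With the plus sign, both traces for $K'$ at $b+s$ are smaller than those of $G$, so both constraints in (S.1) hold. With the minus sign both are larger, so one constraint fails. Thus $|b(K')-b|\le3C_0\xi$.

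*The expansions.* From now on let $s=b(K')-b=O(\xi)$. The resolvent identity and $R'v=0$ give

$$
R'-R=R'(wxx^\top-sI)R,\qquad \psi'-\psi=R'(wxx^\top-sI)\psi. \tag{S.5}
$$

Put $Q=x^\top Rx\le1-3\eta$. Applying the first identity to $x$ yields

$$
(1-wQ)R'x=Rx-sR'Rx. \tag{S.6}
$$

Since $|s|\,\|R'\|\le\eta$, we get $\|R'x\|\le C\|Rx\|\le C\sqrt\xi\,\theta$. Also $|x^\top\psi|\le C\sqrt\xi\,\|\psi\|$. Inserting these bounds in (S.5) gives

$$
\|R'-R\|_F+|\operatorname{tr}(R'-R)|\le C\xi\theta^2,\qquad \|\psi'-\psi\|\le C\xi\theta\|\psi\|.
$$

This proves (S.2). It also shows that $\|\psi\|=(1+O(\xi\theta))\|\psi'\|$ if $\epsilon$ is small enough.

Multiplying (S.6) by $x^\top$ gives $w\,x^\top R'x=wQ/(1-wQ)+O(\xi^2\theta^2)$. Moreover $Q=\alpha+\theta Y_1+O(\xi\theta^2)$ with $|Y_1|\le\xi$. Taylor's formula at $\alpha$ now gives (S.3).

Finally, by (S.5) and (S.3),

$$
x^\top\psi'=(1+w\,x^\top R'x)\,x^\top\psi-s\,x^\top R'\psi
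=\frac{x^\top\psi}{1-w\alpha}+O(\xi^{3/2}\theta\|\psi\|).
$$

Multiply by $v^\top x=O(\sqrt\xi)$. Since $\Omega_jv\in V$ and $\psi-v\in V^\perp$, we have $(v^\top x)(x^\top\psi)=v^\top\Omega_jv+\|\psi\|Y_2$, with $Y_2=O(\xi)$. Replacing $\|\psi\|$ by $\|\psi'\|$ gives (S.4). $\Box$

The second lemma sums these expansions. From here on, write $b=b(H)$, $R=R(H)$, $\psi=\psi(H)$ and $\alpha(t)=\operatorname{tr}G_H(b+t)$.

**Lemma S.2.** *For any deterministic sequence $t\ge0$, with $\alpha=\alpha(t)$,*

$$
(b+t)\,\alpha=m+\alpha h(\alpha)+O_p(n^{1/3}), \tag{S.7}
$$

$$
v^\top H\psi=h(\alpha)+\frac{n(v^\top\Sigma_1v-1)}{1-\alpha}+O_p(n\theta)\|\psi\|. \tag{S.8}
$$

**Proof.** Let $H_j$ be $H$ without its $j$th summand, and let $H_{ij}$ be $H$ without its $i$th and $j$th. Fix $r\in\{1,2\}$ and put

$$
Z_j=x_j^\top B_r(H_j)x_j-\operatorname{tr}\Omega_jB_r(H_j).
$$

For $i\ne j$, define $Z_j^i$ in the same way with $H_{ij}$ in place of $H_j$. Both $Z_j$ and $Z_j^i$ have mean zero given all observations other than $x_j$, and $Z_i^j$ does not involve $x_j$. The same holds with $i$ and $j$ exchanged. Therefore

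$$
\mathbb E Z_iZ_j=\mathbb E(Z_i-Z_i^j)(Z_j-Z_j^i).
$$

The bound (S.2) also holds when $\xi\theta>\epsilon$, because its left side is at most $2$. Conditioning and Assumption 4.1 thus give

$$
\mathbb E(Z_j-Z_j^i)^2\le C\,\mathbb E\|B_r(H_j)-B_r(H_{ij})\|_F^2\le C\theta^2 .
$$

Since $\mathbb EZ_j^2\le C$, the sum of the $Z_j$ over either sample has second moment at most $C(n+n^2\theta^2)$. So each of these sums is $O_p(n\theta)$.

Now apply Lemma S.1 conditionally with $K=H_j$, and write $\xi_j=\xi_j(H_j,x_j)$. By Markov's inequality,

$$
\mathbb P\big(\max_j\xi_j\theta>\epsilon\big)\le Cn\theta^4\to0,\qquad \sum_j\xi_j^2=O_p(n).
$$

Insert (S.3) and (S.4) in the exact identities

$$
(b+t)\alpha-m=\operatorname{tr}HR=\sum_jw_j\,x_j^\top Rx_j,\qquad
v^\top H\psi=\sum_jw_j(v^\top x_j)(x_j^\top\psi).
$$

The factors $w_j$ and $(1-w_j\alpha)^{-1}$ are bounded, and within each sample they do not depend on $j$. The total errors are therefore $O_p(n\theta^2)=O_p(n^{1/3})$ and $O_p(n\theta)\|\psi\|$, respectively. $\Box$

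### Proof of Theorem 4.1

We write $t\ll t'$ for $t/t'\to0$. If $X_n\le t$ whp for every deterministic sequence with $n^{1/3}\ll t\ll n$, then $\max(X_n,0)=O_p(n^{1/3})$. This fact is used in Steps 2 and 3.

**Step 1. The barrier is at $\ell(a)$.** Put $\alpha_0=\alpha(0)$. We claim that $\alpha_0=a+O_p(\theta)$. If the first constraint in (S.1) is an equality, then $\alpha_0=a$.

Otherwise the eigenvalues $g_i$ of $G_H(b)$ satisfy $\sum g_i^2=\theta^2$. With $\alpha_1=\alpha(1/\theta)$, we then have

$$
\alpha_0-\alpha_1=\sum_i\frac{g_i^2}{\theta+g_i}\in[\theta/2,\ \theta].
$$

Subtract (S.7) at $t=1/\theta$ from (S.7) at $t=0$, and divide by $\alpha_0-\alpha_1$. Since $\alpha_1/\theta\le n^{1/3}$ and $(\alpha h)''=O(n)$ on $[0,a]$, the result is

$$
b=h(\alpha_0)+\alpha_0h'(\alpha_0)+O_p(n^{2/3}).
$$

Substituting this in (S.7) at $t=0$ gives $k(\alpha_0)=m+O_p(n^{2/3})$. But

$$
m-k(\alpha_0)=k(a)-k(\alpha_0)\ge n(a^2-\alpha_0^2)\ge na(a-\alpha_0)\ge0,
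$$

which proves the claim. As $\ell'(a)=0$, (S.7) now gives

$$
b=\ell(\alpha_0)+O_p(n^{1/3})=\ell(a)+O_p(n^{1/3}). \tag{S.9}
$$

For $t=O(n)$ we have $|b+t-h(\alpha(t))|\le Cn$ whp, so (S.7) keeps $\alpha(t)$ away from zero whp. Dividing (S.7) by $\alpha(t)$ yields

$$
\ell(\alpha(t))=\ell(a)+t+O_p(n^{1/3}),\qquad \alpha(t)\le a. \tag{S.10}
$$

**Step 2. Many eigenvalues lie just below the barrier.** Let $n^{1/3}\ll t\ll n$ and $\rho=\sqrt{2t/\ell''(a)}$, so that $\theta\ll\rho\ll1$. By (S.10) and Taylor's formula at $a$,

$$
\alpha(t)=a-\rho+o_p(\rho),\qquad \alpha(4t)=a-2\rho+o_p(\rho).
$$

Step 1 gives $\alpha(0)=a+o_p(\rho)$. With $d_i=b-\mu_i(H_\perp)\ge1/\theta$, it follows that

$$
\rho+o_p(\rho)=2\alpha(0)-3\alpha(t)+\alpha(4t)=\sum_{i=1}^m\frac{t\,(8t-d_i)}{d_i(d_i+t)(d_i+4t)} .
$$

Each term is at most $2/d_i\le2\theta$, and it is positive only if $d_i<8t$. Since $\rho/\theta\to\infty$, the number of indices with $d_i<8t$ tends to infinity in probability. So for each fixed $i$ we have $d_i=O_p(n^{1/3})$, and Cauchy interlacing gives

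$$
\mu_i(H)\ge\mu_i(H_\perp)=\ell(a)+O_p(n^{1/3}). \tag{S.11}
$$

**Step 3. The eigenvalues above the barrier.** Let $n^{1/3}\ll t=O(n)$ and $\alpha=\alpha(t)$. The block of $H-(b+t)I$ on $V^\perp$ is negative definite. Its Schur complement is the operator $D$ on $V$ given, for unit vectors $v\in V$, by

$$
v^\top Dv=v^\top Hv+v^\top HRHv-b-t=v^\top H\psi-b-t .
$$

By Sylvester's law of inertia, $\mu_i(H)>b+t$ if and only if $D$ has at least $i$ positive eigenvalues.

Since $R^2\preceq R/t$,

$$
\|\psi\|^2=1+\|RHv\|^2\le1+(v^\top H\psi-v^\top Hv)/t .
$$

We have $\mathbb E|v^\top Hv|=O(n)$. So by (S.8), $X=\theta\|\psi\|$ satisfies $X^2\le\theta^2+O_p(n^{1/3}/t)(1+X)$. Hence $X=o_p(1)$, and the error in (S.8) is $o_p(n)$. Combining (S.7) with (S.8), and polarising over finitely many $v$, we obtain

$$
\frac Dn=\frac{(\Sigma_1-I)|_V}{1-\alpha}-\frac{\bar c}{\alpha}\,I+o_p(1).
$$

Put $\beta_i=\bar c/(\lambda_i-1+\bar c)$, so that $\beta_i=1$ for $i>q_1$. For $i\le q_1$, the $i$th eigenvalue of the leading term is

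$$
\frac{(\lambda_i-1+\bar c)(\alpha-\beta_i)}{\alpha(1-\alpha)} .
$$

Thus $\mu_i(H)\le b+t$ whp if $\alpha$ is whp below $\beta_i$ by a fixed margin. Likewise, $\mu_i(H)>b+t$ whp if $\alpha$ is whp above $\beta_i$ by a fixed margin. There are two cases.

* Suppose that $\lim\beta_i>\lim a$. As $\alpha\le a$, we have $\mu_i(H)\le b+t$ whp for every $t$ as above. With (S.9) and (S.11), this gives $\mu_i(H)=\ell(a)+O_p(n^{1/3})$.

* Suppose that $\lim\beta_i\le\lim a$. For a constant $\beta\in(0,\lim a)$, take $t=\ell(\beta)-\ell(a)$. By (S.9) and (S.10), $b+t=\ell(\beta)+o_p(n)$ and $\alpha\to\beta$ in probability. Letting $\beta$ approach $\lim\beta_i$ from each side gives $\mu_i(H)=\ell(\beta_i)+o_p(n)$. If the two limits are equal, the lower bound comes from (S.11) instead.

Define

$$
\ell_z(\alpha)=\frac{\bar c}\alpha+\frac1{1-\alpha}-\frac{1}{1/z+\alpha\bar y/\bar c}.
$$

This equals $\ell/n$ in the Fisher model and $\ell/n-z$ in the population model. In both models we have proved that

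$$
\mu_i(S_1-zS_2)=\min_{0<\alpha\le\beta_i}\ell_z(\alpha)+o_p(1), \tag{S.12}
$$

where $\ell_z(1)=\infty$. The error is $O_p(n^{-2/3})$ if $\lim\beta_i>\lim a$.

**Step 4. The choice of $z$.** Let $\bar U$ and $\bar\varphi$ be $U$ and $\varphi$ with $(\bar c,\bar y)$ in place of $(c,y)$. Substitute $\alpha=\bar c/(\lambda-1+\bar c)$ with $\lambda>1$, so that $\alpha\le\beta_i$ means $\lambda\ge\lambda_i$. Then

$$
\ell_z(\alpha)=\frac{\lambda(\lambda-1+\bar c)}{\lambda-1}-\Big(\frac1z+\frac{\bar y}{\lambda-1+\bar c}\Big)^{-1}.
$$

Comparing the reciprocals of the two terms shows that $\ell_z(\alpha)$ has the sign of $1/z-\chi(\lambda)$, where

$$
\chi(\lambda)=\frac{(1-\bar y)\lambda-1}{\lambda(\lambda-1+\bar c)}=\frac1{\bar\varphi(\lambda)} .
$$

The derivative $\chi'$ has the sign of $-(1-\bar y)\lambda^2+2\lambda-1+\bar c$. This quadratic is positive at $\lambda=1$, and its larger root is $\bar U$. Hence $\chi$ increases strictly on $(1,\bar U]$ to $\chi(\bar U)=\bar U^{-2}$, and then decreases strictly while staying positive. The same computation with $(c,y)$ gives $\varphi(\lambda)>\varphi(U)=U^2$ for $\lambda>U$.

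First take $i=1$ and $z=2\varphi(\max\{\lambda_1,U\})$. The minimum in (S.12) then has a negative limit. So for some constant $\delta>0$, whp $zS_2\succeq zS_2-S_1\succeq\delta I$. Thus whp $S_2$ is invertible and $\|S_2^{-1}\|\le C$.

Next fix $i$ and take $z=\bar\varphi(\max\{\lambda_i,\bar U\})$. Then $1/z$ is the maximum of $\chi$ over $\lambda\ge\lambda_i$, so the minimum in (S.12) is exactly zero. By the Courant–Fischer formula,

$$
|l_i-z|=\big|\mu_i\big(S_2^{-1/2}(S_1-zS_2)S_2^{-1/2}\big)\big|\le\|S_2^{-1}\|\,|\mu_i(S_1-zS_2)|=o_p(1).
$$

Since $z\to\varphi(\max\{\lambda_i,U\})$, this proves (i) and (ii).

If $\lambda_i<U$, then for large $n$ we have $z=\bar U^2=e_n+O(1/n)$. In this case $\ell_z\ge0$ on $(0,1)$, with equality at $\lambda=\bar U$. Hence $a=\bar c/(\bar U-1+\bar c)$ and $\lim a<\lim\beta_i$. The last display is then $O_p(n^{-2/3})$, which proves (iii).

Part (i) gives (A1). Part (ii) gives (A2), because finitely many sequences that are $o_p(1)$ are all $O_p(\tilde c_n)$ for some deterministic $\tilde c_n\to0$. If no spike equals $U$, then (iii) gives the stated $\tilde c_n$ and also $l_{q+1}-l_L=O_p(n^{-2/3})$. So (2.1) holds whp whenever $c_n\to0$ and $n^{2/3}c_n\to\infty$, and Lemma 2.1 completes the proof. $\Box$

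### Proof of Remark 4.3

Truncate the coordinates of $\varepsilon$ and $u$ at a large constant level $M$, and restore their means and covariances. The new data satisfy Assumption 4.1 with the same $\Sigma_1$ and $\Sigma_2$. Call their sample matrices $\tilde S_1$ and $\tilde S_2$. As $M\to\infty$, the change in a coordinate of $\varepsilon$ tends to zero in $L^4$, and the change in $u$ tends to zero in $L^2$.

By Latała (2005), a $p\times N$ matrix of independent centred entries with fourth moments at most $\gamma^4$ has expected operator norm at most $C\gamma(\sqrt p+\sqrt N)$, with $C$ absolute. Apply this to the matrix with columns $\varepsilon_j$ and to its truncation error. Bound the matrix with columns $u_j$, and its truncation error, by the Frobenius norm. For every $\delta>0$ and $r=1,2$, this gives

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|S_r-\tilde S_r\|>\delta\big)=0 .
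$$

The minimum in (S.12) does not depend on $M$. By Weyl's inequality, (S.12) therefore holds for the original data with error $o_p(1)$. Step 4 uses nothing else to derive (i) and (ii). $\Box$
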